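# Consensus When Timing Leaks

Claude

*Autonomous unpublished manuscript*

### The Cost of Data-Dependent Delays under an Oblivious Scheduler

**Abstract.** An oblivious scheduler fixes the order of process steps before any coin is flipped. It can still exploit the coins when local running time depends on them. We determine, up to a polynomial, what this leak costs for wait-free consensus among $n$ processes using multi-writer registers, where cost counts shared-memory operations. A *timing adversary* is an oblivious schedule together with delays that may depend on the entire local history of the delayed process.

We give a protocol that takes $O(\log n)$ expected steps per process against every timing adversary, inside any program that does not access the protocol's registers. With longer registers, the same bound holds against an adaptive scheduler that sees all addresses and learns a bounded number of bits about individual processes. Conversely, binary consensus requires $\Omega(\sqrt{\log n/\log\log n})$ expected steps against timing adversaries, even if delays depend only on the process and on the kinds and addresses of its operations. Timing leaks therefore rule out the $O(\log\log n)$ bound of the oblivious model, but remain exponentially cheaper than full adaptivity.

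## 1 Introduction

Randomized concurrent algorithms are much faster when the scheduler cannot see their coins. Against an *adaptive* adversary, consensus from registers takes $\Theta(n^2)$ total steps, so some process takes $\Omega(n)$ [4]. Against an *oblivious* adversary, which fixes its schedule in advance, binary consensus takes $O(\log\log n)$ expected steps per process [2].

This advantage is fragile. Chen, Zilberstein, Myers and Silva [8] model the oblivious adversary as a tape of choices. They observe that two random branches may consume different amounts of tape, so that a fixed tape becomes correlated with the coins. Their logic tracks this leak in sequential programs, and they name its concurrent counterpart as the next problem.

In a concurrent program the leak is hard to avoid, because any branch or local loop can change how many turns a process uses. A guarantee that survives changes to local running time must therefore hold for every data-dependent timing. Does that requirement cost nothing, does it bring back the adaptive bound, or does it lead to something in between?

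We show that for consensus the answer is in between.

| Adversary | Expected steps per process, binary consensus |
|---|---|
| Oblivious | $O(\log\log n)$ [2] |
| Oblivious, with data-dependent timing | $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$ (this paper) |
| Adaptive | $\Omega(n)$ [4] |

**A Protocol That Tolerates Timing Leaks.** Section 4 gives the upper bound, for arbitrary input values. A process's delays may depend on every coin it has flipped and every value it has read. To our knowledge, no sublinear bound was known in this setting. The bound also holds when the protocol is called from a larger program.

**Adaptive Schedulers with Bounded Leakage.** With longer registers, the protocol also withstands an adaptive scheduler that sees all addresses and asks a bounded number of arbitrary questions about individual processes. The number of questions affects register size but not step complexity.

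**A Lower Bound.** Section 5 shows that no protocol keeps the oblivious bound under timing leaks, however many registers it uses and however large they are. Consequently, a sound program logic whose judgments are invariant under inserting idle steps cannot verify the $O(\log\log n)$ bound of [2].

Section 2 explains the ideas and Section 3 fixes the model. Sections 6 and 7 discuss related work and open questions. Proofs of the lemmas are in the appendix.

## 2 Overview

### 2.1 One Idle Step

The protocol of [2] reduces the number of candidate values by *sifting*. Each process flips a biased coin. It then either writes its candidate to a common register, or reads that register and adopts what it finds. Under a fixed schedule some writer is likely to come early, so most readers give up their candidates.

Now suppose that the writing branch takes one extra turn. Under a round-robin schedule every reader goes before every writer, and no candidate is eliminated. The schedule is still oblivious, but the program has sorted the processes by their coins.

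### 2.2 A Coin That No Process Knows

Anything that one process knows can affect its timing. We therefore split each coin between two groups of processes.

Suppose that each group has already agreed on a representative, and that each representative has stored a long random vector. The groups first reach *approximate* agreement on a point between "left wins" and "right wins." Only then do they read both vectors and use their inner product as a threshold.

The timing of each group can depend on its own vector. However, the groups interact only through a few races, and the outcome of a race can be communicated in $O(\log n)$ bits with small error. So little communication cannot predict an inner product. A tournament of these contests solves consensus.

### 2.3 An Adversary That Predicts the Crowd

For the lower bound, we prevent the processes from acquiring common randomness. The adversary holds most processes just before a write. It releases them gradually, so that different readers of a busy register see different writers. It also stalls writes that would have too many readers.

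The adversary cannot observe which registers are busy. It must predict this, and its prediction changes the execution. Brouwer's theorem supplies a prediction that comes true, together with an input bias that makes both decisions equally likely. We then show that a typical process is almost independent of the rest of the execution, which is incompatible with agreement.

## 3 Model

There are $n$ processes with distinct identifiers, communicating through atomic multi-writer registers. A *step* is one read or write. The *history* of a process consists of its identifier, input, coins and operations, including the values read. Initially and after each step, the process draws a coin from a finite distribution determined by its history. The resulting history determines its next operation or its decision.

In *consensus*, all decisions must be equal (*agreement*) and must equal some input (*validity*).

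A *schedule* is a tape $\sigma:\mathbb N\to[n]$ naming the process that moves at each time. A *tick* is a move that does nothing, the concurrent analogue of the command of that name in [8]. Ticks are not counted as steps.

**Definition 3.1 (Timing Adversary).** A timing adversary is a schedule $\sigma$ together with a *padding* function $D$ from histories to $\mathbb N$. A process with history $h$ performs $D(h)$ ticks before its next step. The adversary is *address-only* if $D(h)$ depends only on the identifier and on the kinds and addresses of the process's operations, including the pending one.

A property thus holds against all timing adversaries exactly when every padded version of the program has it against all oblivious schedules. The time of a process's next step is a function of that process's history alone. It is $\infty$ if the schedule gives the process too few moves.

**Definition 3.2 (Probing Adversary).** A $\lambda$-probing adversary adaptively chooses which process steps next. It sees the kind and address of every pending operation. During the execution it may also ask a total of $\lambda$ yes/no questions, each an arbitrary predicate of the current history of one process.

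Both are special cases of the *adaptive* adversary, which sees all histories. We may take adversaries to be deterministic, since randomized ones are mixtures of these.

## 4 A Protocol That Tolerates Timing Leaks

A *context* is a program in which each process calls a given instance of the protocol at most once, and which does not otherwise access the registers of that instance.

**Theorem 4.1.** There is a consensus protocol for arbitrary input values, with a secret-length parameter $m$, that satisfies agreement and validity in every execution. In every context, the expected maximum number of steps that a process spends in the protocol is $O(\log n)$ in each of the following cases:

1. against every timing adversary, for a suitable $m=O(\log^2 n)$;
2. against every $\lambda$-probing adversary, for a suitable $m=O(\lambda+n\log^3 n)$.

### 4.1 The Protocol

Assume that $n=2^d$, and put $J=12d$. Place the processes at the leaves of a complete binary tree. All registers start at $\bot$. Inner products are taken over $\mathbb F_4$, whose elements we label $0,1,2,3$.

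```
propose(p, input):
    In[p] := input
    for i = 1..J+1:  S[p,i] := a fresh uniform vector in F_4^m
    a := p
    for each ancestor v of p, from the bottom up:
        a := duel(v, side of p at v, a)           // sides are 0 and 1
    return In[a]

duel(v, b, a):
    Cand[v,b] := a
    for i = 1..J+1:                               // round i, preference b
        z := b
        for l = 1..3:                             // one stage
            G[v,i,l, z mod 2] := z
            z' := G[v,i,l, (z+1) mod 2]
            z := (if z' = ⊥ then 2z else z+z')
        if z ∈ {0,8}: return Cand[v, z/8]         // z is the grade
        θ := 2 + label ⟨ S[Cand[v,0],i], S[Cand[v,1],i] ⟩
        b := (if z > θ then 1 else 0)
    return Cand[v, fallback_v(b)]
```

For the fallback we use the protocol of Attiya and Censor [4]. It solves wait-free binary consensus from multi-writer registers in $O(n^2)$ expected total steps against the adaptive adversary. Each node has its own instance with $2n$ slots. Process $p$ with preference $b$ uses slot $(p,b)$, so the input of each slot is fixed in advance.

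### 4.2 Trials

Let $z^*$ be the grade obtained by the first process to complete the three stages of round $i$ at node $v$. Call $(v,i)$ a *trial* if there is such a process and $0<z^*<8$. The trial *occurs* at that process's third read. It is *bad* if the round's threshold satisfies $\theta\in\{z^*-1,z^*\}$, and *good* otherwise.

**Lemma 4.2 (Safety).** In every execution the protocol satisfies agreement and validity, and it reads registers `Cand`, `S` and `In` only after they have been written. At each node $v$:

1. The trials are rounds $1,\dots,s$ for some $s\ge0$, and all but possibly the last are bad.
2. Every trial occurs before any process returns from $v$.
3. No process executes more than $s+2$ rounds. If $s<J$, no process enters the fallback.

Until the last part of the proof of Theorem 4.1, we consider the variant in which a process halts instead of entering a fallback.

Fix a leaf, and list the trials at its ancestors in order of occurrence. Fix also an ancestor $v$, a round $i$, and a word $\pi\in\{\text{good},\text{bad}\}^*$. Let $A$ be the event that $(v,i)$ is a trial and that the earlier trials in the list have outcomes exactly $\pi$.

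**Lemma 4.3 (Simulation).** Fix all coins, including those of the context, except the secrets $S[p,i]$ of processes $p$ below $v$. Give Alice these secrets on the side of the fixed leaf, and give Bob those on the other side.

There is a deterministic two-party protocol of at most $c$ bits whose transcript says whether $A$ holds and, if so, gives $z^*$ and the two candidates at $v$. It errs with probability $O(n^{-14})$. Here $c=O(\log^2n)$ for a timing adversary, and $c=\lambda+O(n\log^3n)$ for a $\lambda$-probing adversary.

**Lemma 4.4 (Hidden Threshold).** If $m\ge c+14d$, then
$$\Pr[A\text{ and }(v,i)\text{ is bad}]\le\tfrac12\Pr[A]+O(n^{-14}).$$

*Proof of Theorem 4.1.* Safety is Lemma 4.2. Let $P(\pi)$ be the probability that the list of outcomes for the fixed leaf begins with $\pi$. Summing Lemma 4.4 over the $O(\log^2n)$ pairs $(v,i)$ gives
$$P(\pi\cdot\text{bad})\le\tfrac12P(\pi)+O(n^{-13}).$$
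Also $P(\pi\cdot\text{good})\le P(\pi)$. A word of length $J$ with at most $d$ good letters therefore has $P(\pi)\le2^{-11d}+O(n^{-13})$.

There are at most $(eJ/d)^d\le n^{5.1}$ such words, and by Lemma 4.2 the list contains at most $d$ good trials. Take a union bound over words and leaves. Except with probability $O(n^{-4})$, every leaf has fewer than $J$ trials above it. On that event no process runs out of rounds, so the variant coincides with the real protocol. Every process then executes at most $J+2d$ rounds and takes $O(\log n)$ steps.

On the remaining event, each process takes $O(\log^2n)$ steps outside the fallbacks. Each of the $n-1$ fallbacks is entered with probability $O(n^{-4})$. Given the execution up to its first use, a fallback costs $O(n^2)$ expected steps, since its coins are fresh and the rest of the system acts as an adaptive adversary. The total contribution is $O(1)$. ∎

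## 5 A Lower Bound

**Theorem 5.1.** There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$. Consider a binary consensus protocol that is always valid and that satisfies agreement with probability at least $2/3$ against every timing adversary. Then for some inputs and some address-only timing adversary, some process takes at least
$$c_0\sqrt{\log n/\log\log n}$$
steps in expectation. The schedule can be taken to be round-robin, with $D\le n$.

We construct a random execution with $k$ rounds. Put
$$L=100k^2,\qquad \eta=L^{-4k},\qquad \Lambda=\eta^{-2},\qquad M=\eta^{-4},\qquad n_j=M^{k+2-j}.$$
Choose the largest $k$ with $2kn_1\le n^{1/3}$. Then $k=\Theta(\sqrt{\log n/\log\log n})$. Write $[z]=\min(1,\max(0,z))$ for real $z$.

### 5.1 The Population

Each participant has a *type*. The types are the pairs $(j,u)$ with $1\le j\le u\le k$, which have *level* $j$, and the type *final*, which has level $k+1$. The number of participants of each type of level $j$ is an independent Poisson variable with mean $n_j$.

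Each participant receives an independent uniform identifier and an independent input that equals $1$ with probability $\alpha$. For now identifiers may repeat, and we extend the protocol arbitrarily to any new histories that this creates.

A participant of level greater than $t$ is a *runner* in round $t$. It attempts its $t$-th step in that round, unless it has decided or has been *frozen*. A participant of type $(j,u)$ becomes a *helper* after round $j-1$. If it is unfrozen and its $j$-th step is a write, it may perform that write in round $u$, after which it is *spent*. It does nothing else.

Let $N_t$ be the expected number of participants of level greater than $t$. It decreases with $t$, and $N_t\le2kn_t/M$.

The *tagged system* of a type has one extra participant of that type. We use the Mecke equation [18, Theorem 4.1] in the following form. For a type of level $j$, the expected sum of a nonnegative quantity over participants of that type is $n_j$ times its expectation for the tagged participant.

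### 5.2 The Schedule

Since coins have finite range, only finitely many registers can be reached in $k$ rounds. A *prediction* consists of subprobability vectors $w_j$ and $r_j$ on these registers, for $1\le j\le k$. They predict where a participant's $j$-th step writes or reads. Put $r=\sum_jr_j$, and for each register $R$ define
$$a_j(R)=\left[2-\frac{r(R)}{L\,(w_j(R)+\eta/N_j)}\right],\qquad s_j(R)=\frac{w_j(R)}{\eta/N_j+r(R)/L^2},\qquad b_j(R)=\frac{n_jw_j(R)}{\Lambda},$$
$$g_t(R)=\Big[\max_{j\le t}s_j(R)-2(k-t)\Big],\qquad q_t(R)=\Big[\max_{j\le t}s_j(R)-2(k-t)-1\Big].$$
The ratio $s_j(R)$ measures the supply of level-$j$ helpers for $R$.

In round $t$, the operations on $R$ occur in the following order. All random choices are fresh, and $U$ is uniform on $[0,1)$.

1. **Runner writes.** A runner about to write $R$ does so with probability $a_t(R)$, and otherwise is frozen. These writes are ordered by identifier and then by value, with remaining ties broken at random.
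2. **Early reads.** A runner about to read $R$ does so now with probability $1-q_t(R)$. Otherwise its read is *late*.
3. **Blocks.** There are blocks $(R,j,i)$, ordered by $j=t,t-1,\dots,1$ and then by $i=0,1,\dots$. A helper of type $(j,t)$ about to write $R$ takes part with probability $g_t(R)$, in block $i=\lfloor Ub_j(R)\rfloor$. The writes within a block are in uniformly random order. A late reader chooses $j\le t$ with probability proportional to $\max(s_j(R)-1,0)$. It reads immediately after the block with $i=\lfloor Ub_j(R)/2\rfloor$.

**Lemma 5.2.** For every prediction:

- (a) If $q_t(R)>0$, then $g_t(R)=1$ and $s_j(R)>1$ for some $j\le t$. If $q_t(R)<1$, then $s_j(R)\le2k$ for all $j\le t$, and $g_u(R)=0$ for all $u<t$.
- (b) If $a_j(R)>0$ and $s_j(R)\le2k$, then $N_jw_j(R)\le L^2\eta$ and $N_jr(R)\le L^2\eta$.
- (c) If $s_j(R)>1$, then $r(R)\le L^2w_j(R)$ and $b_j(R)\ge4$.
- (d) $\sum_Rw_j(R)(1-a_j(R))\le k/L$.

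Let $p_0$ and $p_1$ be the probabilities that a tagged final participant has decided $0$ and $1$, respectively, by the end of round $k$.

**Lemma 5.3 (A Correct Prediction).** There are a prediction and an $\alpha\in[0,1]$ such that $\alpha=[\alpha+p_0-p_1]$ and the following holds. After round $j-1$, a tagged participant of level at least $j$ is unfrozen and about to write $R$ with probability $w_j(R)$, and unfrozen and about to read $R$ with probability $r_j(R)$.

Fix this prediction and this $\alpha$.

### 5.3 Independence

The *state* after round $t$ records the participants, up to renaming, with their types, histories and frozen flags. It also records the sequence of writes to each register and the write returned by each read. Let $\Pi_t$ be its law in the untagged system.

The *family* $F(x)$ is the least set of participants that contains $x$ and every participant from which a member has read. The *view* of $x$ lists the types, histories and frozen flags of the members, with $x$ marked. A register $R$ is *quiet* after round $t$ if $N_tr(R)\le L^2\eta$. It then stays quiet.

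Call $x$ *clean* after round $t$ if:

- $|F(x)|\le2^t$, and every member other than $x$ is spent;
- no participant outside $F(x)$ has read from a member;
- every register whose current value was written by a member is quiet.

Deleting the family of a clean participant, with all its operations, leaves a consistent state.

**Lemma 5.4 (Independence).** Consider the tagged system after round $t$, where the tagged participant $x$ is final or has type $(j,u)$ with $u>t$. It can be coupled with a state $B\sim\Pi_t$ that is independent of the view of $x$, so that except with probability $\delta_t$, the participant $x$ is clean and deleting $F(x)$ leaves $B$. Here $\delta_0=0$ and
$$\delta_t=10kL^2\,\delta_{t-1}+6\gamma,\qquad\gamma=k2^kL^2\eta.$$

Since $10kL^2=L^{5/2}$ and $\eta=L^{-4k}$, we have $\delta_k=o(1)$.

*Proof of Theorem 5.1.* Call a population *proper* if it has at most $\sqrt n$ participants and their identifiers are distinct. The expected population is at most $n^{1/3}$, so it is proper with probability $1-o(1)$, with or without a tagged participant. Give absent processes independent inputs of bias $\alpha$ as well.

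Fix a proper population, the inputs, and the uniform variables from which all scheduling choices are computed. Include a random ranking of the helpers to order the blocks.

Within a round, operations on different registers commute, so all registers can pass through their phases together. Each process can then determine, from the kinds and addresses of its own operations, which round-robin sweep its next step belongs to. The $k$ rounds use $O(k^2n_1\sqrt n)<n$ sweeps. Postpone all other steps until these sweeps end. This is an address-only timing adversary with $D\le n$.

Suppose that every process takes at most $k/100$ expected steps under every such adversary and all inputs. By Lemma 5.2(d), a tagged final participant is frozen with probability at most $k^2/L=1/100$. By Markov's inequality, it takes $k$ steps with probability at most $1/100+o(1)$. Hence $p_0+p_1\ge0.97$.

If $\alpha=0$, the fixed-point equation gives $p_0\le p_1$, while validity gives $p_1=o(1)$. This is impossible, and so is $\alpha=1$. Therefore $p_0=p_1\ge0.48$.

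In the untagged system, the expected number of undecided final participants is at most $0.04M$. There are at least $M/2$ final participants with probability $1-o(1)$. So $B\sim\Pi_k$ contains a decision with probability at least $0.91$.

Apply Lemma 5.4 with $t=k$. Independently of $B$, the tagged participant decides the opposite value with probability at least $0.48$. The tagged system is therefore proper and violates agreement with probability at least
$$0.91\cdot0.48-o(1)>1/3.$$
Some fixed inputs and adversary then violate agreement with probability greater than $1/3$, a contradiction. ∎

## 6 Related Work

Chen et al. [8] identify schedule consumption as the channel through which an oblivious adversary learns about coins, and the question studied here comes from their work. Golab, Higham and Woelfel [16] show that implementations of shared objects can strengthen an oblivious adversary. Denysyuk and Woelfel [12] show that preserving all oblivious guarantees requires, roughly, that each process's operations have equal lengths and linearization points. We instead allow arbitrary local timing and ask what remains achievable. Schedulers restricted to local information also appear in verification as *distributed schedulers* [15].

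Weak-adversary consensus begins with Chor, Israeli and Li [10]. Chandra [7] and Aumann [6] obtain polylogarithmic bounds against adaptive schedulers that cannot inspect local states or unread values. Aumann's bound is $O(\log n)$. Our delays may depend on the whole local state. The lower bounds of Attiya and Censor-Hillel [5] for weak adversaries concern tail probabilities and do not give a growing expected cost per process. Aspnes and Ellen [3] prove growing lower bounds for adopt-commit objects with many input values, whereas Theorem 5.1 concerns two values.

Several ingredients of the protocol are known. Tournament trees are standard [1], and stored random values are used in [2, 7]. Fitzi, Liu-Zhang and Loss [14] round approximate agreement at a random threshold. The inner-product bound is the one behind the Chor–Goldreich extractor [9] and leakage-resilient storage [11]. Communication by comparisons was studied by Krajíček [17]. What we add is the reduction of timing leakage to two-party communication, and a wait-free protocol that exploits it.

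Holding back writers in order to overwrite registers is a covering argument, as in [13]. The new difficulty is that the covering must be planned without observing the execution.

## 7 Conclusion

Under arbitrary local timing leaks, consensus takes $(\log n)^{\Theta(1)}$ expected steps per process. A concurrent logic that ignores local running time must therefore give up the fastest oblivious bounds. It need not retreat to the adaptive model, because a logarithmic bound survives every padding and holds in every context.

We do not close the gap between the two bounds. The lower bound also uses delays that grow with $n$, so the cost of a constant number of ticks per step remains open.

## References

1. Y. Afek, E. Gafni, J. Tromp, P. Vitányi. Wait-free test-and-set. WDAG 1992.
2. J. Aspnes. Faster randomized consensus with an oblivious adversary. *Distributed Computing* 28(1), 2015.
3. J. Aspnes, F. Ellen. Tight bounds for adopt-commit objects. *Theory of Computing Systems* 55, 2014.
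4. H. Attiya, K. Censor. Tight bounds for asynchronous randomized consensus. *J. ACM* 55(5), 2008.
5. H. Attiya, K. Censor-Hillel. Lower bounds for randomized consensus under a weak adversary. *SIAM J. Comput.* 39(8), 2010.
6. Y. Aumann. Efficient asynchronous consensus with the weak adversary scheduler. PODC 1997.
7. T. Chandra. Polylog randomized wait-free consensus. PODC 1996.
8. H. Chen, N. Zilberstein, A. C. Myers, A. Silva. Oblivious Probabilistic Outcome Logic. arXiv:2607.16533, 2026.
9. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17(2), 1988.
10. B. Chor, A. Israeli, M. Li. Wait-free consensus using asynchronous hardware. *SIAM J. Comput.* 23(4), 1994.
11. F. Davì, S. Dziembowski, D. Venturi. Leakage-resilient storage. SCN 2010.
12. O. Denysyuk, P. Woelfel. Are shared objects composable under an oblivious adversary? PODC 2016.
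13. F. Fich, M. Herlihy, N. Shavit. On the space complexity of randomized synchronization. *J. ACM* 45(5), 1998.
14. M. Fitzi, C.-D. Liu-Zhang, J. Loss. A new way to achieve round-efficient Byzantine agreement. PODC 2021.
15. S. Giro, P. R. D'Argenio. On the expressive power of schedulers in distributed probabilistic systems. *ENTCS* 253(3), 2009.
16. W. Golab, L. Higham, P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. STOC 2011.
17. J. Krajíček. Interpolation by a game. *Mathematical Logic Quarterly* 44, 1998.
18. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

# Appendix

## A Proofs for the Protocol

### A.1 Safety

*Proof of Lemma 4.2.* Suppose that the inputs to a stage lie in $\{z,z+1\}$. Each of its two registers then receives at most one value, and the outputs lie in $\{2z,2z+1,2z+2\}$. The first write of the stage is seen by every process with the other input, so $2z$ and $2z+2$ cannot both occur.

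By induction, the grades of a round lie in two consecutive integers of $\{0,\dots,8\}$. Moreover, if every process that has entered the round so far prefers $b$, then every grade so far is $8b$.

Consequently, a grade below $8$ means that some process has already preferred $0$, and a positive grade means that some process has already preferred $1$. By induction on time, and by validity of the fallback, a process prefers or selects side $b$ only after `Cand[v,b]` has been written. A grade strictly between $0$ and $8$ implies that both candidates have been written. A process writes its input and secrets before its identifier can become a candidate.

If some process obtains grade $8b$, all grades of that round are within one of it. Since $\theta\in\{2,3,4,5\}$, every continuing process prefers $b$. It selects $b$ in the next round or in the fallback. Thus all processes select the same side at $v$. Induction up the tree shows that they return the same identifier, which proves agreement and validity.

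In a good trial, the values $z^*-1$, $z^*$ and $z^*+1$ all compare with $\theta$ in the same way. Hence, whenever round $i$ is not a bad trial, all processes entering round $i+1$ have the same preference. Round $i+1$ is then not a trial, and no process goes beyond it. This proves (1) and (3).

A return in a round before $i$ makes round $i$ unanimous, so that $(v,i)$ is not a trial. Any other return comes after the first grade of round $i$. This proves (2). ∎

### A.2 Simulation

*Proof of Lemma 4.3.* Modify the execution so that a process halts when it returns from $v$. The two executions coincide until the first such return. By Lemma 4.2(2), the event $A$ and the requested data are unchanged.

In the modified execution, only processes below $v$ read the secrets of processes below $v$. They do so only inside the protocol, from which they never return.

**Timing adversary.** Everything except the protocol calls of the processes below $v$ is determined by the fixed coins, and is known to both parties. This includes the histories with which those calls begin, and all trials above $v$.

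Each party can compute the execution of its own side up to arrival at $v$. That part reads only registers written by the same side, and each step's time depends only on the history of the process taking it. In particular, Alice knows the times and outcomes of all trials in the list other than those at $v$. Each party announces its side's candidate, if there is one.

We need one communication primitive. Suppose that one party holds a time $T$, and the other must compare $T$ with a list of $O(n)$ times. Conditioned on the transcript so far, the parties' inputs are independent, because a transcript defines a rectangle.

Put $Q=n^{16}$. Using the quantiles of the conditional law of $T$, partition $\mathbb N\cup\{\infty\}$ into at most $2Q+1$ intervals, each of which is a single point or has conditional probability at most $1/Q$. The first party announces the interval containing $T$, using $O(\log n)$ bits.

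This settles all the comparisons unless the interval is not a single point and contains a time from the list. By independence, that happens with probability $O(n/Q)$. In that case the second party announces failure and the protocol stops.

The parties now simulate rounds $1,\dots,i$ at $v$, one stage at a time. At the start of a stage, each knows the histories with which its processes enter it. A write returns no information, so each party knows the times of both operations of each of its processes.

For each of the stage's two registers, each party announces the value that its side writes, if any. The parties use the primitive to compare that side's earliest write with the other side's reads. This determines the result of every read. Between rounds, processes read only the announced candidates and secrets of index less than $i$, which are fixed.

In each round, Bob also announces the first grade obtained on his side. The parties compare its time with the first such time on Alice's side and with the times of the listed trials at other nodes. Alice now knows the order and outcomes of all listed trials before $(v,i)$. She announces whether $A$ holds, together with $z^*$.

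The primitive is used $O(\log n)$ times. The cost is $O(\log^2n)$ bits and the error probability is $O(n^{-14})$.

**Probing adversary.** The parties simulate the execution in order. They stop when the first grade of round $i$ at $v$ is obtained, or when some process returns from $v$.

After each protocol step of a process below $v$, its party announces the kind and address of its next operation, and any value it has written to a register of $v$. That party also answers the adversary's questions about the process. All other steps and answers can be computed by both parties.

Before the simulation stops, no process reads a secret of index $i$ from the opposite side. Each party therefore knows the full histories of its own processes, and both know the adversary's choices. At the end, the party holding $z^*$ announces it, and Alice announces whether $A$ holds.

Without fallbacks there are $O(n\log^2n)$ protocol steps, each costing $O(\log n)$ bits. The questions cost $\lambda$ bits, and there is no error. ∎

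### A.3 The Hidden Threshold

*Proof of Lemma 4.4.* Let $X$ and $Y$ be independent and uniform in $\mathbb F_4^m$, and let $f,g$ take values in $[0,1]$. For a nontrivial additive character $\chi$, the matrix $(\chi(\langle x,y\rangle))_{x,y}$ has orthogonal rows of norm $2^m$. Hence
$$|\mathbb E\,f(X)g(Y)\chi(\langle X,Y\rangle)|\le2^{-m}.$$
By Fourier inversion, for every set $Z\subseteq\mathbb F_4$ with $|Z|\le2$,
$$\mathbb E\,f(X)g(Y)\mathbf 1[\langle X,Y\rangle\in Z]\le\tfrac12\,\mathbb E\,f(X)g(Y)+2^{1-m}.\tag{A.1}$$

Fix the coins as in Lemma 4.3, and consider a transcript that reports $A$. It names one candidate on each side and a value $z^*$, which determines a set $Z$ of at most two bad inner products.

Let $X$ and $Y$ be the secrets of index $i$ of the two named processes. Let $f(X)$ be the conditional probability, given $X$, that Alice's input is consistent with the transcript. Define $g(Y)$ likewise for Bob.

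Apply (A.1) and sum over the at most $2^c$ transcripts. The additive error is at most $2^{c+1-m}\le2n^{-14}$. Add the simulation error and average over the fixed coins. ∎

## B Proofs for the Lower Bound

### B.1 Predictions

*Proof of Lemma 5.2.* (a) Put $X_t=\max_{j\le t}s_j(R)$, which is nondecreasing in $t$. If $q_t>0$, then $X_t>2(k-t)+1$, which gives the first claim. If $q_t<1$, then $X_t<2(k-t)+2\le2k$, and $X_u<2(k-u)$ for every $u<t$.

(b) Put $\xi=\eta/N_j$. The hypotheses give $r<2L(w_j+\xi)$ and
$$w_j\le2k\xi+\frac{4k}{L}(w_j+\xi)\le2k\xi+\tfrac12(w_j+\xi).$$
Hence $w_j\le(4k+1)\xi$ and $r\le2L(4k+2)\xi\le L^2\xi$.

(c) We have $w_j>r/L^2$ and $w_j>\eta/N_j$. The latter gives $b_j\ge M\eta^3/(2k)\ge4$.

(d) If $a_j(R)<1$, then $w_j(R)<r(R)/L$. Also $\sum_Rr(R)\le k$. ∎

*Proof of Lemma 5.3.* Rounds before $j$ treat all types of level at least $j$ alike, so the probabilities in the statement do not depend on the tagged type. Map a pair (prediction, $\alpha$) to these actual probabilities and to $[\alpha+p_0-p_1]$. This maps a compact convex subset of a finite-dimensional space into itself.

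The probability of every scheduling choice is continuous in the prediction. In particular, the law of $\lfloor Ub\rfloor$ is continuous for $b\ge0$. The probability of a late read with a given $j$ is continuous where $q_t>0$ by Lemma 5.2(a), and it is at most $q_t$ everywhere.

The law of the execution is therefore continuous in the prediction and in $\alpha$ for each fixed number of participants of each type. By dominated convergence the map is continuous, and Brouwer's theorem applies. ∎

### B.2 Independence

*Proof of Lemma 5.4.* For $t=0$, deleting the tagged participant leaves the untagged system. Assume the lemma for $t-1$, and write $\delta=\delta_{t-1}$.

It suffices to find a coupling with an independent pair $(V,B)$, where $B\sim\Pi_t$, such that except with probability $\varepsilon\le\delta_t/2$, the participant $x$ is clean, has view $V$, and leaves $B$ when its family is deleted.

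To see this, let $P(v,b)$ be the probability that $x$ is clean, has view $v$ and leaves $b$. The best coupling of the kind required by the lemma succeeds with probability
$$\sum_{v,b}\min\{P(v,b),\ \Pr[\text{view}=v]\,\Pi_t(b)\}.$$
With $V$ in place of the view, this sum is at least $1-\varepsilon$. The two laws are within $\varepsilon$ in total variation, so the sum itself is at least $1-2\varepsilon$.

**Step 1: Extending a coupling.** Take the coupling after round $t-1$, with background $B$. Run round $t$ on $B$ alone, and call the result $B'\sim\Pi_t$. When the coupling succeeds, use the same scheduling choices and coins for the corresponding participants of the tagged system. Then $B'$ and its scheduling choices are independent of the old view of $x$ and of $x$'s own new choices.

Participants outside $F(x)$ attempt the same operations in both systems. They obtain the same results unless one of them reads from $F(x)$.

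An old write by $F(x)$ can be read only if it was current after round $t-1$, in which case its register is quiet. The view determines the at most $k2^k$ quiet registers that $F(x)$ has written. In round $t$ of $B'$, each is read with probability at most $N_tr_t(R)\le L^2\eta$. So the probability that the coupling succeeded and an outsider reads an old write of $F(x)$ is at most $\gamma$.

**Step 2: Block sizes.** For $j\le t$, let $\varepsilon_j(R)$ be the failure probability of the coupling for type $(j,t)$, conditioned on the tagged helper being unfrozen and about to write $R$. Then
$$\sum_Rw_j(R)\,\varepsilon_j(R)\le\delta.\tag{B.1}$$

Call a block $\beta=(R,j,i)$ *full* if $g_t(R)=1$ and $i+1\le b_j(R)$. Let $K$ be its size in the untagged system. By the Mecke equation, $\mathbb EK=\Lambda$. We claim that
$$\Pr[K=0]\le\mathbb E\,|K/\Lambda-1|\le2\varepsilon_j(R)+2\eta.\tag{B.2}$$

By the Mecke equation, the size-biased law of $K$ is the law of the block's size in the tagged system of type $(j,t)$, conditioned on the tagged helper joining $\beta$. This condition involves only the helper's view and its own choices, so it does not change the law of the background. When the coupling succeeds, the block consists of the tagged helper and the background's block, since the rest of the family is spent. Thus the size-biased law is within $\varepsilon_j(R)$ of the law of $K+1$.

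Let $f(z)=\max(-1,\min(1,\eta(z-\Lambda)))$. Since $|f|\le1$ and $f$ is $\eta$-Lipschitz,
$$\mathbb E\,(K/\Lambda-1)f(K)\le\mathbb Ef(K+1)-\mathbb Ef(K)+2\varepsilon_j(R)\le\eta+2\varepsilon_j(R).$$
Also $|z/\Lambda-1|\le(z/\Lambda-1)f(z)+\eta$, because $\Lambda=\eta^{-2}$. This proves (B.2).

**Step 3: Deleting the last writer.** Let $\beta=(R,j,i)$ be a block that a late reader can choose. By Lemma 5.2(a,c), both $\beta$ and $(R,j,i+1)$ are full. In the untagged system, let $y$ be the last writer of $\beta$.

We claim that this system can be coupled with an independent pair $(W,C')$, where $C'\sim\Pi_t$, so that the following holds after round $t$, except with probability $4\varepsilon_j(R)+\gamma+4\eta$:

> The writer $y$ exists, is clean, and has view $W$. Its family has at most $2^{t-1}$ members, and deleting the family leaves $C'$.

Reweight the system by $K/\Lambda$. By (B.2), this changes its law by at most $\varepsilon_j(R)+\eta$ in total variation. The last writer is a uniform member of its block. So, by the Mecke equation, the reweighted system with $y$ marked is exactly the tagged system of type $(j,t)$, with the tagged helper conditioned to join $\beta$ and then placed last.

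Apply Step 1 to that system. Let $C'$ be the extended background. Let $W$ be the old view of $y$, extended by its write and its next coin. These are independent. The claim can fail only in the following ways.

- The old coupling fails. This has probability $\varepsilon_j(R)$.
- An outsider reads an old write of $F(y)$. This has probability at most $\gamma$.
- Block $(R,j,i+1)$ of $C'$ is empty. By (B.2), this has probability at most $2\varepsilon_j(R)+2\eta$.
- A runner of $C'$ reads immediately after $\beta$. By Lemma 5.2(c), this has probability at most
$$\frac{2N_tr_t(R)}{b_j(R)}\le\frac{2L^2\Lambda N_t}{n_j}\le\frac{4kL^2\Lambda}{M}\le\eta.$$

If none of these occurs, the new write of $y$ is overwritten without being read. Adding the errors proves the claim.

**Step 4: The tagged participant's step.** Apply Step 1 to $x$, at a cost of $\delta+\gamma$. There are four cases, determined by its old view and its own choices. The additional errors below are averaged over these data.

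*No step.* The family is unchanged and $x$ remains clean. Use $B'$ as the new background.

*A write to $R$.* Again use $B'$. If $s_t(R)\le2k$, Lemma 5.2(b) shows that $R$ is quiet after round $t$, and that an outsider reads it in this round with probability at most $L^2\eta$.

If $s_t(R)>2k$, there are no early reads of $R$, and its first block $(R,t,0)$ is full. Unless that block is empty, the write is overwritten without being read. The participant $x$ is about to write $R$ with probability $w_t(R)$, independently of $B'$. By (B.1) and (B.2), this case contributes at most $2\delta+2\eta$.

*An early read of $R$.* By Lemma 5.2(a), no helper has yet written $R$. By parts (a) and (b), the expected number of runner writes to $R$ in $B'$ is
$$\sum_{j\le t}N_ja_j(R)w_j(R)\le kL^2\eta.$$
If there are none, $x$ reads the initial value or the last write of its own family. That value is determined by the old view, since runner writes are ordered by round, identifier and value. The family is unchanged, and we use $B'$.

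*A late read after $\beta=(R,j,i)$.* Given the old view and choices of $x$, the background still has the untagged law. Apply Step 3 to it. On success, $x$ reads from $y$, and its new family is $F(x)\cup F(y)$. This family has at most $2^t$ members and satisfies the other conditions for cleanness. Deleting it leaves $C'$, which we use as the new background. The new view is a function of the old view, $W$, and the next coin of $x$.

The probability that $x$ chooses a block with given $R$ and $j$ is at most $r(R)\le L^2w_j(R)$. Summing the errors of Step 3 with (B.1) gives at most $4kL^2\delta+\gamma+4\eta$.

In each case we have specified a proposed view $V$ and a background. Conditioned on the old view, the new choices of $x$, and $W$ where it is used, that background has law $\Pi_t$. It is therefore independent of $V$. The total error is at most
$$(3+4kL^2)\,\delta+2\gamma+(k+1)L^2\eta+6\eta\ \le\ 5kL^2\delta+3\gamma\ =\ \delta_t/2.$$
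This completes the induction. ∎
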